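# On Satisfiability of TCP-nets Beyond Lexicographic Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

TCP-nets represent conditional preferences together with statements of relative importance. Brafman, Domshlak, and Shimony proved that conditionally acyclic TCP-nets are satisfiable. Later work extended their theorem to all nets that admit a lexicographic tree, with one variable or a small block of variables at each node. In this paper we prove satisfiability under a weaker hypothesis, the absence of a small obstruction that we call a $k$-knot. For each fixed $k$, the $k$-knot-free nets include the conditionally acyclic nets, the nets with a lexicographic tree of block size $k$, and the nets with a $k$-additive value function. Recognizing them is coNP-complete, as it is for conditional acyclicity. Already for $k=1$ the class contains binary nets on $n$ variables that require both blocks and additive factors of size $\Omega(n)$. We also give a graphical sufficient condition for $k=1$ and prove a converse. Consider graphs, with given domain sizes, in which no endpoint of a conditional importance arc can be declared more important than a selector of that arc. Among these, we characterize the graphs that are satisfiable under every choice of tables. The characterization can be tested in polynomial time, and all nets on such graphs meet our graphical condition.

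## 1. Introduction

A system that configures or recommends products must work from what its user is willing to say, and users seldom provide numbers. They say that one value of an attribute is better than another, perhaps under some condition, or that one attribute matters more than another. CP-nets (Boutilier et al., 2004) organize statements of the first kind, and TCP-nets (Brafman, Domshlak, & Shimony, 2006) add those of the second. Statements collected one at a time may be contradictory, so the first question about a net is whether some preference order satisfies it. For general CP-nets this question is PSPACE-complete (Goldsmith et al., 2008), which motivates the search for sufficient conditions.

The basic result is Theorem 1 of Brafman et al. (2006): every *conditionally acyclic* TCP-net is satisfiable. Its proof selects a most important variable, sorts the outcomes by that variable, and recurses. The authors left open the consistency of nets outside this class.

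Subsequent work has determined how far this argument reaches. Wilson (2004, 2011) formalized the orders it produces as complete search trees. Rauer and Basu (2026) characterized exactly when such a tree exists, and showed that the test is coNP-complete. Fargier and Mengin (2021) allowed a block of up to $k$ variables at each node, and proved coNP-completeness for each fixed $k$. All these criteria need a small set of variables that overrides the rest. A second way to certify a net is to exhibit a generalized additive value function (Brafman, Domshlak, & Kogan, 2004). This requires the same small additive factors to work throughout the outcome space.

In this paper we remove both requirements. We use trees whose nodes carry $k$-additive functions, so that a node may weigh all the variables against each other, and different ties may be broken by different functions. Our results are as follows.

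1. A net is satisfied by such a tree if and only if it has no *$k$-knot*, and it suffices to exclude knots whose size, for fixed $k$, is polynomial (Theorem 1). For fixed $k$ the condition is coNP-complete (Theorem 5). It contains both of the approaches above.

2. For $k=1$ there is a graphical sufficient condition, in which the root variable of the original proof is replaced by an *anchor*. Anchored nets include all conditionally acyclic nets, and are satisfied by a total order in which comparisons take polynomial time (Theorem 2).

3. The gain over the earlier criteria is unbounded. There are anchored binary nets on $n$ variables for which every lexicographic tree needs a block, and every value function needs a factor, of size $\Omega(n)$. For each larger domain size there are 2-knot-free nets with the same property (Theorem 3).

4. Call a graph *regular* if no endpoint of a conditional importance arc can be declared more important than a selector of that arc. For given domain sizes, a regular graph is satisfiable under every choice of tables if and only if it has no *live cycle*, and then every net on it is anchored (Theorem 4). On regular graphs, anchors therefore subsume every criterion that looks only at the graph and the domain sizes.

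Section 2 recalls the model. Section 3 introduces knots and proves the general theorem, and Section 4 develops its graphical form and the converse. Section 5 treats the complexity of verification, and Section 6 treats constrained optimization. Section 7 discusses open questions and related work.

## 2. TCP-nets and Preference Orders

### 2.1 TCP-nets and Flips

Let $\mathbf V$ be a set of $n$ variables. Each $X\in\mathbf V$ has a finite domain $\mathcal D(X)$ with at least two values. An *outcome* is an assignment to all of $\mathbf V$. A TCP-net $\mathcal N$ has three kinds of arcs.

- The directed *cp-arcs* determine the parents $Pa(X)$ of each variable. The conditional preference table (CPT) of $X$ has one row for each assignment to $Pa(X)$, containing a strict partial order on $\mathcal D(X)$.
- An *i-arc* from $X$ to $Y$ states $X\rhd Y$, that is, $X$ is more important than $Y$.
- An undirected *ci-arc* $(X,Y)$ has a set of *selectors*, which excludes $X$ and $Y$. Its conditional importance table (CIT) states either $X\rhd Y$ or $Y\rhd X$ for some or all assignments to the selectors.

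We use the usual convention that two variables are joined by at most one i-arc or ci-arc, and in that case by no cp-arc. Tables are listed explicitly. We allow a table to ignore some of its conditioning variables.

**Definition 1.** A pair of outcomes $(o,o')$ is a *flip* of $\mathcal N$ in either of two cases.

1. (*CP-flip*) The outcomes differ only on $X$, and $o'[X]$ is preferred to $o[X]$ in the CPT row selected by $o$.
2. (*I-flip*) The outcomes differ exactly on $X$ and $Y$, the value $o'[X]$ is preferred to $o[X]$ in the CPT row selected by $o$, and $X\rhd Y$ is stated by an i-arc or by the CIT entry selected by $o$. We call $X$ the *major* and $Y$ the *minor* variable. The minor variable may change in any direction.

A strict partial order *satisfies* $\mathcal N$ if $o'\succ o$ for every flip $(o,o')$. This restates Definition 6 of Brafman et al. (2006). A net is thus satisfiable exactly when its flips form no directed cycle.

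Given an assignment $\mathbf w$ to all selectors, the *$\mathbf w$-directed graph* consists of the cp-arcs, the i-arcs, an arc from each selector to both endpoints of its ci-arc, and an arc $X\to Y$ whenever a CIT states $X\rhd Y$ under $\mathbf w$. The net is *conditionally acyclic* if all these graphs are acyclic.

A *context* $\mathbf u$ is an assignment to a proper, possibly empty, subset of $\mathbf V$. The remaining variables are *free*. A flip is *in* $\mathbf u$ if both of its outcomes extend $\mathbf u$.

### 2.2 Additive Functions and Trees

A real function on outcomes is *$k$-additive* if it is a sum of *factors*, each depending on at most $k$ variables. A *value function* for $\mathcal N$ is a function that strictly increases along every flip.

Let $\Phi(o)\in\{0,1\}^L$ have one coordinate for each assignment to at most $k$ variables, equal to 1 when $o$ extends that assignment. The $k$-additive functions are exactly the functions $o\mapsto c\cdot\Phi(o)$. Let $\delta\le L$ be the dimension of the affine hull of all the vectors $\Phi(o)$. For fixed $k$, both $L$ and $\delta$ are polynomial in the size of the net. For $k=1$ and binary variables, $\delta=n$.

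We will twice use the following fact. If $g$ is $(m-1)$-additive on $\{0,1\}^m$, then

$$\sum_{x\in\{0,1\}^m}(-1)^{x_1+\dots+x_m}\,g(x)=0. \tag{1}$$

Indeed, each factor ignores some coordinate, and so its terms cancel in pairs.

**Definition 2.** A *$k$-tree* is a rooted tree whose nodes are sets of outcomes. The root contains all outcomes and the leaves are singletons. Each inner node $O$ is labeled by a $k$-additive function $\varphi_O$ that is not constant on $O$, and its children are the nonempty level sets of $\varphi_O$ in $O$. The tree defines a strict total order: $o'\succ o$ if $\varphi_O(o')>\varphi_O(o)$ at the deepest node $O$ containing both.

The affine dimension of $\Phi(O)$ drops from each node to its children, so a $k$-tree has depth at most $\delta$.

Lexicographic trees are a special case. In a *block tree*, each inner node consists of the extensions of a context. It carries a nonempty *block* of free variables and a linear order on the assignments to the block, and it has one child for each such assignment. The *width* is the size of the largest block. A block tree of width at most $k$ is a $k$-tree. Width 1 gives Wilson's complete search trees, and the nets satisfied by a block tree of width at most $k$ are those that Fargier and Mengin call $k$-lexico-compatible.

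## 3. Knot-Free TCP-nets

We begin with a small net that has no most important variable.

**Example 1 (Apartment).** A tenant would like an apartment that is close to work ($C=1$), has an extra room ($R=1$), and is near a metro stop ($M=1$). Near the metro, the extra room matters more than being close to work. Elsewhere the reverse holds. Being close to work always matters more than the metro.

The net has a ci-arc $(C,R)$ with selector $M$ and an i-arc from $C$ to $M$. It is not conditionally acyclic, because of the cycle $C\to M\to C$. No variable can be ranked first, since each is sometimes less important than another. Yet the net is satisfiable: compare outcomes by $C+R$, then by $M$, and then as the CIT prescribes. ◇

The first criterion in this example, $C+R$, decreases along no flip and distinguishes some outcomes. A knot is a set of flips on which no such progress is possible. The *endpoints* of a set of flips are the outcomes that occur in them.

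**Definition 3.** A nonempty set $F$ of flips is a *$k$-knot* if every $k$-additive function that decreases along no flip of $F$ is constant on the endpoints of $F$. A net is *$k$-knot-free* if it has no $k$-knot.

Write $\mathrm{cone}(F)$ for the set of nonnegative combinations of the vectors $\Phi(o')-\Phi(o)$ with $(o,o')\in F$. We need Steinitz's theorem (see Davis, 1954): if the nonnegative combinations of a finite set of vectors form a linear space of dimension $r\ge1$, then some $2r$ or fewer of these vectors have the same nonnegative combinations.

**Lemma 1.** (a) A nonempty set $F$ of flips is a $k$-knot if and only if $\Phi(p)-\Phi(q)\in\mathrm{cone}(F)$ for all endpoints $p,q$ of $F$.

(b) Every $k$-knot contains a $k$-knot with at most $2\delta$ flips.

**Proof:** (a) By Farkas' lemma, $\Phi(p)-\Phi(q)\in\mathrm{cone}(F)$ if and only if $\varphi(p)\ge\varphi(q)$ for every $k$-additive $\varphi$ that decreases along no flip of $F$. This holds for all ordered pairs of endpoints exactly when every such $\varphi$ is constant on them.

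(b) Let $F$ be a $k$-knot. By (a), $\mathrm{cone}(F)$ contains the negative of each of its generators, so it is a linear space. Its dimension is at most $\delta$, and it is nonzero because $\Phi$ is injective. Steinitz's theorem gives a nonempty $F'\subseteq F$ with at most $2\delta$ flips and $\mathrm{cone}(F')=\mathrm{cone}(F)$. The endpoints of $F'$ are endpoints of $F$, so $F'$ is a $k$-knot by (a). □

**Theorem 1.** For every TCP-net $\mathcal N$ and every $k\geq1$, the following are equivalent.

(a) $\mathcal N$ has no $k$-knot with at most $2\delta$ flips.

(b) $\mathcal N$ is $k$-knot-free.

(c) $\mathcal N$ is satisfied by the order of some $k$-tree.

In particular, every net with property (a) is satisfiable.

**Proof:** Lemma 1 shows that (a) and (b) are equivalent.

Assume (b), and let $O$ be any set of at least two outcomes. We claim that some $k$-additive function is nonconstant on $O$ and decreases along no flip inside $O$. If $O$ contains no flip, take the indicator of a value on which two members of $O$ disagree. Otherwise the flips inside $O$ do not form a knot, and Definition 3 supplies the function.

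Build a $k$-tree from the root down, labeling each node with such a function. Consider a flip $(o,o')$ and the deepest node containing both outcomes. The label of that node distinguishes them and does not decrease along the flip. Hence $o'\succ o$, which proves (c).

Assume (c), and let $F$ be a nonempty set of flips. Let $O$ be the deepest node containing all endpoints of $F$. This is an inner node, and $\varphi_O$ is not constant on the endpoints. If $\varphi_O$ decreased along a flip of $F$, the tree would order that flip incorrectly. So $F$ is not a $k$-knot. □

**Corollary 1.** A net is $k$-knot-free if it is satisfied by a block tree of width at most $k$, or if it has a $k$-additive value function.

**Proof:** The first case follows from Theorem 1. In the second case, the value function shows that no set of flips is a knot. □

The classes grow with $k$, and for $k=n$ they contain every satisfiable net. Each inclusion is strict. Consider the CP-net on $k+1$ binary variables in which every variable prefers the value that makes the total sum even. It has a $(k+1)$-additive value function. By (1), the changes of a $k$-additive function along all flips of any one variable sum to zero. If none of these changes is negative, they all vanish, and the function is constant. So the set of all flips is a $k$-knot.

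## 4. Anchored TCP-nets

We now give a condition that implies 1-knot-freeness and can be read from a graph.

### 4.1 Anchors

Fix a context $\mathbf u$. For a free variable $X$, let $P_{\mathbf u}(X)$ be the digraph on $\mathcal D(X)$ with an arc $x\to x'$ whenever a CP-flip in $\mathbf u$ changes $X$ from $x$ to $x'$. Call $X$ *settled* if this digraph is acyclic. Let $I_{\mathbf u}$ be the digraph on the free variables with an arc $X\to Y$ whenever an I-flip in $\mathbf u$ has major variable $X$ and minor variable $Y$.

Both digraphs can be computed in polynomial time from the table entries compatible with $\mathbf u$. Two facts are immediate.

**(F1)** A free variable that is not settled has a free parent.

**(F2)** If $I_{\mathbf u}$ contains both $X\to Y$ and $Y\to X$, then $(X,Y)$ is a ci-arc with a free selector.

Let $An(X)$ consist of $X$ and its ancestors in $I_{\mathbf u}$.

**Definition 4.** A free variable $X$ is an *anchor* of $\mathbf u$ if

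1. $X$ lies on no cycle of $I_{\mathbf u}$,
2. every member of $An(X)$ is settled, and
3. every member of $An(X)$ that lies on a cycle of $I_{\mathbf u}$ is binary.

An anchor with no incoming arc in $I_{\mathbf u}$ is a *root*. A net is *anchored* if every context has an anchor.

In Example 1, the empty context has no root, but $M$ is an anchor of it. Note that $M$ is the *least* important variable. Anchors add power only in the presence of binary variables, since otherwise $An(X)$ is acyclic and contains a root.

**Lemma 2.** Given an anchor $X$ of $\mathbf u$, one can compute in polynomial time a 1-additive function that decreases along no flip in $\mathbf u$ and increases along every flip in $\mathbf u$ that changes $X$.

**Proof:** Let $A=An(X)$, and let $d$ be the largest domain size. For $Y\in A$, choose a bijection $\rho_Y:\mathcal D(Y)\to\{0,\dots,|\mathcal D(Y)|-1\}$ that increases along the arcs of $P_{\mathbf u}(Y)$. Let $h(Y)$ be the number of members of $A$ reachable from $Y$ in $I_{\mathbf u}$, including $Y$ itself. Put

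$$\varphi(o)=\sum_{Y\in A}d^{\,h(Y)}\rho_Y(o[Y]).$$

A CP-flip in $\mathbf u$ on a variable $Y$ increases $\varphi$ if $Y\in A$, and preserves it otherwise. Now consider an I-flip in $\mathbf u$ with major variable $Y$ and minor variable $Z$. If $Z\notin A$, its effect on $\varphi$ is that of a CP-flip on $Y$. If $Z\in A$, then $Y\in A$ as well, and there are two cases.

If $Y$ is not reachable from $Z$, then $h(Y)>h(Z)$, and $\varphi$ grows by at least $d^{h(Y)}-(d-1)d^{h(Z)}>0$.

Otherwise $Y$ and $Z$ lie on a common cycle. Then both are binary, neither is $X$, and $h(Y)=h(Z)$. The gain on $Y$ is at least the loss on $Z$. □

**Theorem 2.** (a) Every conditionally acyclic net is anchored, and so is every net satisfied by a block tree of width 1.

(b) Every anchored net is 1-knot-free. It is satisfied by a strict total order in which any two outcomes can be compared in polynomial time.

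**Proof:** (a) We show that every context $\mathbf u$ has a root.

Suppose the net is conditionally acyclic. Choose an assignment $\mathbf w$ to the selectors that is compatible with $\mathbf u$. Some free variable $X$ has no incoming arc from a free variable in the $\mathbf w$-directed graph. It is settled by (F1). No ci-arc at $X$ has a free selector, so the CIT entries that apply to these arcs in $\mathbf u$ are those selected by $\mathbf w$. An arc into $X$ in $I_{\mathbf u}$ would therefore belong to the $\mathbf w$-directed graph. Hence $X$ is a root.

Suppose instead that a block tree of width 1 satisfies the net. Follow the branch that agrees with $\mathbf u$ until a node carries a variable $X$ that is free in $\mathbf u$. Every flip in $\mathbf u$ that changes $X$ moves it upward in the order at this node, so $X$ is settled. If $X$ were the minor variable of an I-flip in $\mathbf u$, then exchanging its two values would give another I-flip in $\mathbf u$, moving $X$ in the opposite direction. Hence $X$ is a root.

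(b) Compare two distinct outcomes as follows, starting from the empty context. Take the first anchor $X$ of the current context, and compute $\varphi$ and $\rho_X$ as in Lemma 2. Compare by $\varphi$, and in case of a tie by $\rho_X$. If the outcomes are still tied, add their common value of $X$ to the context and repeat.

There are at most $n$ rounds. After omitting tests that are constant on the current set of outcomes, this procedure describes a 1-tree. For a flip, consider the round in which its outcomes are first distinguished. The flip is in the context of that round, and it changes $\varphi$ or $X$. In either case it increases $\varphi$, by Lemma 2. So the order satisfies the net, and Theorem 1 applies. □

### 4.2 Comparison with the Earlier Criteria

The next theorem shows that increasing the block size or the factor size does not let the earlier criteria catch up.

**Theorem 3.** For all $m\ge2$ and $d\ge2$ there is a TCP-net on at most $7m+6$ variables, each with $d$ values, with at most two parents per variable and one selector per ci-arc, such that

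(a) the net is anchored if $d=2$, and 2-knot-free if $d\ge3$;

(b) every block tree that satisfies it has width at least $m$; and

(c) it has no $(m-1)$-additive value function.

**Proof:** All domains are $\{0,\dots,d-1\}$. Unless stated otherwise, a variable has no parents and prefers larger values. The net has a control part, which contains variables $W_1,\dots,W_m$, and a parity part.

For $d=2$, the control part is a *ring* on the variables $W_i,A_i,B_i$, with indices modulo $m$. It has i-arcs $A_i\rhd W_{i+1}$ and ci-arcs $(A_i,B_i)$ with selector $W_i$. The CIT states $A_i\rhd B_i$ when $W_i=1$, and $B_i\rhd A_i$ when $W_i=0$.

For $d\ge3$, the control part is a path $W_1,\dots,W_m$ with cp-arcs in both directions between neighbors. Each $W_i$ prefers one value to another when the first agrees with more of its neighbors.

The parity part has variables $Z_0,Z_1$ and $Q^c_{j,b}$, for $c,b\in\{0,1\}$ and $0\le j\le m$. It has i-arcs $Z_c\rhd Q^c_{0,0}$ and $Q^c_{m,c}\rhd Z_{1-c}$. For $1\le j\le m$ and all $c,b,b'$, a ci-arc with selector $W_j$ states

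$$Q^c_{j-1,b}\rhd Q^c_{j,b'}\quad\text{when } W_j\equiv b+b' \pmod 2,$$

and states nothing otherwise. Once the $W_j$ are fixed, the layers with superscript $c$ give a path of importance statements from $Z_c$ to $Z_{1-c}$ exactly when $\sum_j W_j\equiv c \pmod 2$. A cycle would need such a path for both values of $c$. So, with the $W_j$ fixed, the importance statements of the parity part are acyclic.

(a) Let $d=2$. All variables are settled in every context. If some $W_i$ is free, it is an anchor, because it has no outgoing arc in $I_{\mathbf u}$ and all variables are binary. If no $W_i$ is free, then $I_{\mathbf u}$ is acyclic and there is a root.

Let $d\ge3$, and let $\psi$ count the indices $i<m$ with $W_i=W_{i+1}$. This function is 2-additive. Flips that change the control part increase $\psi$, and all other flips preserve it. Compare outcomes by $\psi$, then by $W_1,\dots,W_m$, and then by the variables of the parity part in a topological order for the given values of the $W_j$. This is a 2-tree that satisfies the net.

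(b) Take a satisfying block tree, and a node whose block $T$ is the first on its branch to meet the control part. All control variables are free in the context of this node. No two flips in this context can be *opposite on $T$*, meaning that one changes the assignment to $T$ from $\mathbf t$ to $\mathbf t'\ne\mathbf t$ and the other changes it from $\mathbf t'$ to $\mathbf t$.

Let $d=2$. Suppose a ring variable $Y\in T$ is the minor variable of an I-flip whose major variable is outside $T$. Exchanging the two values of $Y$ would give an opposite flip. Hence $A_i\in T$ if and only if $B_i\in T$, and $W_{i+1}\in T$ implies $A_i\in T$. Suppose next that $A_i,B_i\in T$ and $W_i\notin T$. Then the change of $(A_i,B_i)$ from $01$ to $10$ under $W_i=1$ would be opposite to the reverse change under $W_i=0$. It follows that $T$ contains the whole ring.

Let $d\ge3$, and suppose that $W_i\in T$ has a neighbor $W_j\notin T$. Set the other neighbor of $W_i$, if there is one, to 2. Changing $W_i$ from 1 to 0 is a flip when $W_j=0$, and the reverse change is a flip when $W_j=1$. These flips are opposite on $T$. Hence $T$ contains the whole path.

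(c) Let $v$ be a value function. For $x\in\{0,1\}^m$, let $o_c(x)$ be the outcome with $(W_1,\dots,W_m)=x$, with $Z_c=1$, and with every other variable equal to 0. Suppose $x$ has parity $c$. Moving the single 1 of the parity part backward along the path from $Z_c$ to $Z_{1-c}$ gives a sequence of I-flips from $o_{1-c}(x)$ to $o_c(x)$. Thus

$$g(x)=v(o_0(x))-v(o_1(x))$$

has sign $(-1)^{x_1+\dots+x_m}$ for every $x$. By (1), $g$ is not $(m-1)$-additive, and so neither is $v$. □

### 4.3 Graphs that Guarantee Satisfiability

A *frame* is a TCP-net without its tables. It specifies the variables, domains, arcs, and selector sets. A frame is *safe* if every choice of tables gives a satisfiable net, including tables that ignore some conditioning variables. A designer who fixes a safe frame never needs to check the user's answers for consistency.

We distinguish three kinds of *steps* from $X$ to $Y$ in a frame.

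- A *cp-step* is a cp-arc from $X$ to $Y$.
- An *importance step* is an i-arc from $X$ to $Y$, or a ci-arc $(X,Y)$.
- A *selector step* is given by a ci-arc $(Y,B)$ that has $X$ as a selector. We call $B$ the *partner* of the step. The step is *weak* if both $Y$ and $B$ are binary.

**Definition 5.** A *live cycle* is a cyclic sequence of steps through distinct variables $X_1,\dots,X_m$, with $m\ge2$, such that

1. no weak step is immediately followed by an importance step, and
2. the cycle does not consist of the two importance steps of a single ci-arc.

A frame is *regular* if no importance step leads from an endpoint of a ci-arc to a selector of that ci-arc.

The reason for the first condition is that switching the selector of a binary ci-arc moves a good value back and forth between the endpoints. It does not replenish a bad value once one has been passed on through an importance arc.

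**Lemma 3.** If a frame has no live cycle, then every net on it is anchored.

**Proof:** Suppose that some context $\mathbf u$ of some net on the frame has no anchor. Every arc of $I_{\mathbf u}$ is an importance step, so a simple cycle of length at least 3 in $I_{\mathbf u}$ would be live. Hence each variable on a cycle of $I_{\mathbf u}$ lies on a cycle of length 2. By (F2), it is entered by a selector step from a free variable.

Call a free variable a *generator* if it is unsettled, or if it is non-binary and lies on a cycle of $I_{\mathbf u}$. Call it *fed* if it is a generator or is reachable from one in $I_{\mathbf u}$. For each free $Y$, choose a step into $Y$ from a free variable as follows.

1. If $Y$ is unsettled, choose a cp-step, which exists by (F1).
2. If $Y$ is a settled generator, choose a selector step. It is not weak, since $Y$ is non-binary.
3. If $Y$ is fed but is not a generator, choose the last arc of a shortest path in $I_{\mathbf u}$ from the set of generators to $Y$.
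4. If $Y$ is not fed, it meets conditions 2 and 3 of Definition 4. As it is not an anchor, it lies on a cycle of $I_{\mathbf u}$. Choose a selector step.

Following the chosen steps backward yields a simple cycle. Each chosen importance step starts at a fed variable, and the step chosen into a fed variable is never weak. Each chosen importance step also increases the distance from the generators, so the cycle contains a step of another kind. The cycle is therefore live, a contradiction. □

**Lemma 4.** If a regular frame has a live cycle, then some net on it is unsatisfiable.

**Proof:** Take a shortest live cycle $X_1,\dots,X_m$, with indices modulo $m$. Call the step from $X_{i-1}$ to $X_i$ *step $i$*. If it is a selector step, let $B_i$ be its partner.

*No partner lies on the cycle.* Suppose that $B_i=X_j$. Then $X_j$ differs from both $X_i$ and $X_{i-1}$. The ci-arc $(X_i,X_j)$ also gives a selector step from $X_{i-1}$ to $X_j$, which is weak exactly when step $i$ is. Using it, we obtain the shorter cycle

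$$X_{i-1}\to X_j\to X_{j+1}\to\dots\to X_{i-1}.$$

This cycle is live unless step $i$ is weak and step $j+1$ is an importance step. In that remaining case, step $i+1$ is not an importance step and step $j$ is not weak. Then the cycle

$$X_i\to X_{i+1}\to\dots\to X_j\to X_i,$$

closed by an importance step along $(X_i,X_j)$, is live. It omits $X_{i-1}$. Either way we contradict minimality.

*Consecutive selector steps have different partners.* If $B_i=B_{i+1}=B$, then there is an importance step from $B$ to $X_i$. But $B$ is an endpoint of $(X_{i+1},B)$, and $X_i$ is a selector of this arc. This contradicts regularity.

*The tables.* Give each $X_i$ two distinguished values, a *rest* value $r$ and an *active* value $a$. If $X_i$ is non-binary, let $z$ be a third value. Each binary partner unconditionally prefers $b_1\succ b_0$ and has rest value $b_0$. Each non-binary partner unconditionally prefers $b_2\succ b_1\succ b_0$, for three of its values, and has rest value $b_2$.

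For step $i$, define table entries and two sequences of flips, $\mathrm{Up}_i$ and $\mathrm{Down}_i$, as follows. The words "active" and "at rest" refer to the value of $X_{i-1}$. Pairs show the values of $(X_i,B_i)$.

| Step $i$ | Table entries | $\mathrm{Up}_i$ | $\mathrm{Down}_i$ |
|---|---|---|---|
| cp-step | $a\succ r$ if active; $r\succ a$ if at rest | $r\to a$ | $a\Rightarrow r$ |
| importance step | $r\succ a$; always $X_{i-1}\rhd X_i$ | see below | $a\Rightarrow r$ |
| weak selector step | $r\succ a$; $B_i\rhd X_i$ if active; $X_i\rhd B_i$ if at rest | $(r,b_0)\to(a,b_1)$ | $(a,b_1)\to(r,b_0)$ |
| selector step, $B_i$ binary, $X_i$ non-binary | $r\succ z\succ a$; $B_i\rhd X_i$ if active; $X_i\rhd B_i$ if at rest | $(r,b_0)\to(a,b_1)$ | $(a,b_1)\Rightarrow(z,b_1)\to(r,b_0)$ |
| selector step, $B_i$ non-binary | $a\succ r$; $X_i\rhd B_i$ if active; $B_i\rhd X_i$ if at rest | $(r,b_2)\to(a,b_0)$ | $(a,b_0)\to(r,b_1)\Rightarrow(a,b_1)\to(r,b_2)$ |

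These specifications do not conflict. The CPT of $X_i$ is specified only by step $i$, and the CPT of a partner depends only on its domain size. The ci-arc of a selector step has exactly one endpoint on the cycle, so it serves only that step. Different importance steps use different arcs. Complete the tables arbitrarily, and hold fixed all variables other than the $X_i$ and the partners.

By inspection, $\mathrm{Up}_i$ is a sequence of flips whenever $X_{i-1}$ is active, and $\mathrm{Down}_i$ is one whenever $X_{i-1}$ is at rest. Unless step $i$ is weak, $\mathrm{Down}_i$ contains a CP-flip on $X_i$, marked $\Rightarrow$.

*A cycle of flips for $m\ge3$.* Let $\sigma_i$ be the outcome in which $X_i$ is active, $B_i$ (if it exists) has its value after $\mathrm{Up}_i$, and all other cycle variables and partners are at rest. We pass from $\sigma_i$ to $\sigma_{i+1}$.

If step $i+1$ is not an importance step, perform $\mathrm{Up}_{i+1}$ and then $\mathrm{Down}_i$. The first is possible because $X_i$ is active and $B_{i+1}$, if it exists, is at rest. The second is possible because $X_{i-1}\neq X_{i+1}$ is still at rest.

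If step $i+1$ is an importance step, then step $i$ is not weak. Perform $\mathrm{Down}_i$, replacing its marked CP-flip by the I-flip that also changes $X_{i+1}$ from $r$ to $a$.

In both cases we reach $\sigma_{i+1}$. After $m$ such passages we return to the starting outcome.

*A cycle of flips for $m=2$.* Neither step is an importance step. If one were, the other could not be a cp-step or an importance step, by our conventions and Definition 5. Nor could it be a selector step, by regularity. Interchange the conditions "active" and "at rest" in the table entries for step 1. Starting with everything at rest, the sequence $\mathrm{Up}_1,\mathrm{Up}_2,\mathrm{Down}_1,\mathrm{Down}_2$ is then a cycle of flips. □

**Theorem 4.** For a regular frame, the following are equivalent.

(a) The frame is safe.

(b) The frame has no live cycle.

(c) Every net on the frame is anchored.

The implications from (b) to (c) and from (c) to (a) hold for all frames.

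**Proof:** Lemma 4 shows that (a) implies (b). Lemma 3 shows that (b) implies (c). Theorem 2 shows that (c) implies (a). □

Anchors cannot be replaced in this theorem by block trees of any bounded width. The ring in the proof of Theorem 3 has a regular frame. Every step out of $W_i$ is weak and every step out of $A_i$ or $B_i$ is an importance step, so there is no live cycle. Yet that proof gives tables for which the top block must contain all the variables of the ring.

Regularity cannot be dropped from Lemma 4. Take binary variables $A,B,W$, a ci-arc $(A,B)$ with selector $W$, and a ci-arc $(B,W)$ with selector $A$. The selector steps from $W$ to $A$ and from $A$ to $W$ form a live cycle. To see that the frame is nevertheless safe, extend each CPT to a total order. No flip reduces the number of preferred values, so a cycle of flips could only exchange a preferred and a non-preferred value along a ci-arc. For each fixed number of preferred values, these exchanges connect the outcomes in a path. Each edge of the path is allowed in at most one direction, so there is no cycle.

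## 5. Verifying the Conditions

Enlarging the class of conditionally acyclic nets in these ways does not raise the complexity of recognizing it.

**Theorem 5.** (a) For every fixed $k\geq1$, deciding whether a TCP-net is $k$-knot-free is coNP-complete. So is deciding whether it is anchored.

(b) The existence of a live cycle can be decided in polynomial time. Hence safety of regular frames is in P.

**Proof:** (a) By Theorem 1, a net that is not $k$-knot-free has a knot with at most $2\delta$ flips. Each flip can be checked against the tables, and the condition in Lemma 1(a) can be checked by linear programming. For a net that is not anchored, a context without an anchor is a certificate. Both problems are thus in coNP.

For hardness we adapt the reduction in Theorem 3 of Brafman et al. (2006). Take a 3-CNF formula with $m\ge3$ clauses. Use its variables together with new binary variables $C_1,\dots,C_m$, all preferring 1 to 0. With indices modulo $m$, add a ci-arc $(C_j,C_{j+1})$ whose selectors are the variables of clause $j$. Its CIT states $C_j\rhd C_{j+1}$ when the clause is true, and nothing otherwise.

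If the formula is unsatisfiable, the net is conditionally acyclic, and hence anchored and $k$-knot-free. If the formula is satisfiable, fix a satisfying assignment. Moving a single 1 backward around $C_1,\dots,C_m$ gives a cycle of flips, so the net has neither property.

(b) First look for a live cycle of importance steps only. For each importance step from $X$ to $Y$, search for a path from $Y$ to $X$ made of importance steps on other arcs.

For the remaining live cycles, call a closed walk of steps *legal* if, read cyclically, it has no weak step followed by an importance step. We look for a legal closed walk containing a step that is not an importance step. This is a reachability problem in the digraph whose nodes are the steps.

It remains to show that a shortest such walk repeats no variable, and so is a live cycle. Otherwise, split it at a repeated variable into two shorter closed walks. If both are legal, one of them contains a non-importance step. If one is illegal, its last step is weak. That step was followed in the original walk by the first step of the other part, which is therefore not an importance step. The other part is then legal and contains a non-importance step. Both cases contradict minimality. □

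The reduction in (a) shows that every class lying between the conditionally acyclic nets and the satisfiable nets is coNP-hard.

## 6. Reasoning about Knot-Free TCP-nets

An important use of conditional acyclicity is to find a feasible outcome that no other feasible outcome dominates, without running dominance tests. Here $o'$ *dominates* $o$ if $o'\succ o$ in every satisfying order. This task remains solvable with polynomially many NP queries on knot-free nets, although the tree in Theorem 1 may be exponentially large.

We use the ellipsoid method in the following form (Grötschel, Lovász, & Schrijver, 1988, Theorem 6.4.1). Suppose a polyhedron in $\mathbb R^L$ is defined by inequalities of encoding length at most $\ell$, and an oracle returns a violated inequality for any given point outside it. Then one can find a point of the polyhedron, or establish that it is empty, in oracle time polynomial in $L$ and $\ell$.

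**Theorem 6.** Fix $k$. Given a $k$-knot-free net and satisfiable hard constraints that can be checked in polynomial time, a polynomial-time algorithm with an NP oracle finds a feasible outcome that no feasible outcome dominates.

**Proof:** We construct one branch of a tree as in Theorem 1. The current node $O$ is described by at most $\delta$ linear equations in $\Phi(o)$.

Using the oracle, find $p_0,\dots,p_r\in O$ whose images form an affine basis for $\Phi(O)$. This is done by repeatedly asking for an outcome of $O$ whose image lies outside the current affine hull. If $r=0$, return $p_0$. Otherwise, for each $1\le j\le r$ and $\varepsilon\in\{1,-1\}$, consider the following system in the unknown $c$:

$$\varepsilon\,c\cdot(\Phi(p_j)-\Phi(p_0))\ge1,\qquad c\cdot(\Phi(o')-\Phi(o))\ge0\ \text{ for all flips }(o,o')\text{ inside }O.$$

By the proof of Theorem 1, one of these systems is feasible, and any solution is a valid label for $O$. A violated inequality can be found with the NP oracle. All coefficients are in $\{-1,0,1\}$, so the ellipsoid method returns a solution whose encoding length is polynomial in $L$, independently of the depth of $O$.

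Scale $c$ to integers, and use binary search to maximize $c\cdot\Phi(o)$ over the feasible outcomes in $O$. Move to the corresponding child. After at most $\delta$ rounds we reach the highest feasible outcome in a total order that satisfies the net. No feasible outcome dominates it. □

## 7. Discussion

We have extended the satisfiability theorem for conditionally acyclic TCP-nets to the $k$-knot-free nets. For fixed $k$, this class strictly contains both the nets with a lexicographic tree of width $k$ and the nets with a $k$-additive value function, and recognizing it is still in coNP. Anchors give a graphical subclass, and on regular frames they account for every guarantee of satisfiability that the graph and the domain sizes can provide.

Several questions remain open. Theorem 4 does not characterize the safe frames that are not regular. It also does not give an exact criterion when the CITs are fixed and only the CPTs vary. Finally, we have a polynomial-time comparison procedure for anchored nets, but for general knot-free nets our construction of the order uses an NP oracle.

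### 7.1 Related Work

The closest results are the lexicographic criteria of Wilson (2004, 2011), Fargier and Mengin (2021), and Rauer and Basu (2026). The root arguments in Theorem 2(a) follow Brafman et al. (2006) and Wilson, and are included for comparison. Rauer and Basu also introduce set-labeled search trees, which characterize consistency in general. Theorem 3 shows that lexicographic blocks may need linear size on nets that our first level already certifies. Rauer, Basu, and Honavar (2025) give a sufficient condition that can be checked in polynomial time for locally consistent or binary preferences. These works treat languages richer than TCP-nets. The proof of Theorem 1 uses only that flips are pairs of distinct outcomes, so it applies to those languages too.

Brafman, Domshlak, and Kogan (2004) construct generalized additive value functions by linear programming, for a narrower class of acyclic TCP-nets. Wilson, George, and O'Sullivan (2015) study lexicographic models that combine several criteria at each level. In a $k$-tree, the function used at a level may also depend on the values found at the earlier levels.

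The tools behind Theorem 1 are classical. Describing additive representability through linear duality is the method of Scott (1964). Small witnesses against lexicographic linear ranking functions, with resulting coNP bounds, appear in the work of Ben-Amram and Genaim (2014) on program termination. The use of parity in Theorem 3(c) follows Minsky and Papert (1969). Lemma 4 builds on the familiar idea of sending a change around a dependency cycle, which underlies the inconsistency of cyclic CP-nets (see Domshlak & Brafman, 2002).

## References

Ben-Amram, A. M., & Genaim, S. (2014). Ranking functions for linear-constraint loops. *Journal of the ACM, 61*(4).

Boutilier, C., Brafman, R. I., Domshlak, C., Hoos, H. H., & Poole, D. (2004). CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research, 21*, 135–191.

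Brafman, R. I., Domshlak, C., & Kogan, T. (2004). Compact value-function representations for qualitative preferences. In *Proceedings of UAI*, pp. 51–58.

Brafman, R. I., Domshlak, C., & Shimony, S. E. (2006). On graphical modeling of preference and importance. *Journal of Artificial Intelligence Research, 25*, 389–424.

Davis, C. (1954). Theory of positive linear dependence. *American Journal of Mathematics, 76*, 733–746.

Domshlak, C., & Brafman, R. I. (2002). CP-nets: Reasoning and consistency testing. In *Proceedings of KR*, pp. 121–132.

Fargier, H., & Mengin, J. (2021). A knowledge compilation map for conditional preference statements-based languages. Research Report IRIT/RR-2021-02-FR. Extended version, with S. Mengel, arXiv:2102.04107.

Goldsmith, J., Lang, J., Truszczyński, M., & Wilson, N. (2008). The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research, 33*, 403–432.

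Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Rauer, E., & Basu, S. (2026). On sufficient conditions for consistency checking in CP-theory preferences. In *Proceedings of KR*.

Rauer, E., Basu, S., & Honavar, V. (2025). Checking consistency of CP-theory preferences in polynomial time. In *Proceedings of AAAI, 39*(14).

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology, 1*, 233–247.

Wilson, N. (2004). Consistency and constrained optimisation for conditional preferences. In *Proceedings of ECAI*.

Wilson, N. (2011). Computational techniques for a simple theory of conditional preferences. *Artificial Intelligence, 175*(7–8), 1053–1091.

Wilson, N., George, A.-M., & O'Sullivan, B. (2015). Computation and complexity of preference inference based on hierarchical models. In *Proceedings of IJCAI*.
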